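# Firing Time Statistics for Driven Single-Bottleneck Models: The Adiabatic Formula as an Exact Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The firing statistics of a driven neuron are commonly approximated by inserting the momentary stimulus into the static escape rate. We prove that the resulting survival probability is an exact lower bound, at every noise strength and every speed of the drive. The result holds for one-dimensional overdamped motion with additive drive in any smooth potential that is convex on the left and concave on the right. This includes the leaky, quadratic and exponential integrate-and-fire models and the cubic Kramers potential. No prefactor is needed if the process starts at a reflecting wall, or in the quasi-stationary state of a level below which the drive never falls. For bounded drives, a fixed starting point costs an explicit constant, and the bound extends to spike trains with reset and feedback. For a start at a wall, no stationary modulation independent of the noise can lower the mean escape time below the inverse of the averaged rate. Telegraph modulation attains this floor in the high-barrier limit. With two bottlenecks the bound can fail by an exponentially large factor.

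---

An integrate-and-fire neuron emits a spike when its noisy membrane potential reaches a threshold. Under a time-dependent stimulus, the law of this firing time is rarely available in closed form. The same difficulty arises in thermally activated escape under a changing force. Both problems are described by the Langevin equation

$$\dot x=F(x)+f(t)+\sqrt{2D}\,\xi(t),\qquad F=-U', \tag{1}$$

with a smooth potential $U$, a drive $f$, white Gaussian noise $\xi$ and $D>0$. The process fires at the first time $\tau$ at which it reaches $a<\infty$. On the left there is either a reflecting wall at a finite point $\ell$, or $\ell=-\infty$ and $F(x)\to+\infty$ as $x\to-\infty$. We say that the model has a *single bottleneck* if, for some $x_*$,

$$F'\le0\ \text{ for }x<x_*,\qquad F'\ge0\ \text{ for }x>x_*. \tag{2}$$

Either range may be empty. Condition (2) holds for the leaky integrate-and-fire (LIF) force $F=\mu-\lambda x$, for its quadratic and exponential counterparts, and for the linear, cubic and Morse potentials. It also holds for the double well $F=x-x^3$ with $a\le1/\sqrt3$, which allows thresholds beyond the barrier top.

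For a constant drive $c$, put $m_c(x)=e^{-[U(x)-cx]/D}$. The frozen firing rate is the lowest eigenvalue

$$\kappa(c)=\min_{\zeta(a)=0}\frac{D\int_\ell^a \zeta'^2\,m_c\,dx}{\int_\ell^a\zeta^2\,m_c\,dx}. \tag{3}$$

Let $\varphi_c$ be the positive minimizer. The quasi-stationary law $\nu_c$ has density proportional to $m_c\varphi_c$. Write $S(t|x,s)$ for the probability that $\tau>t$ after a start at $x$ at time $s$, and $S(t|\nu,s)$ for a start with law $\nu$. The adiabatic approximation replaces $S$ by

$$e^{-K(t,s)},\qquad K(t,s)=\int_s^t\kappa(f(u))\,du. \tag{4}$$

Schindler, Talkner and Hänggi [1] based their first-passage and residence time densities for the LIF model on (4), with the rate

$$\kappa_{\rm STH}=\lambda\,\frac{\Delta U}{D}\,\frac{1-\operatorname{erf}\sqrt{\Delta U/D}}{1-e^{-\Delta U/D}}, \tag{5}$$

where $\Delta U>0$ is the momentary barrier height. Their simulations agreed well with this description, although under fast driving the true peaks arrived late. They subsequently observed that large pointwise errors in the rate partly cancel upon integration [2].

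Existing theories of driven escape rely mostly on slow driving [3] or weak noise [4]. For fluctuating barriers, the mean escape time has a minimum at an intermediate switching rate, which is known as resonant activation [5]. Solvable models and kinetic approximations relate this minimum to the averaged rate [6].

The closest exact comparison known to us is due to Liu, Lou, Peng and Zhou [7]. For a static gradient drift and a periodic *killing rate*, they showed that the long-time decay rate increases with frequency and is *at least* the average of the frozen rates. They also showed that this monotonicity can fail for time-dependent drifts. Allwright [8] extended the monotonicity to moving domains. A bound of a different kind limits the enhancement of a rate by the dissipated heat [9].

Our aim is to determine what (4) says when no parameter is small. For an additive drive and a single bottleneck, its error always has the same sign, opposite to that in [7].

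**Theorem 1.** *Assume (2), and let $f$ be locally square integrable.*

*(a) If $f\ge c_0$, then for all $t\ge s$*

$$S(t|\nu_{c_0},s)\ \ge\ \exp\Big(-\int_s^t\kappa(f(u))\,du\Big). \tag{6}$$

*(b) If $\ell$ is finite, then $S(t|\ell,s)\ge e^{-K(t,s)}$, without any bound on $f$.*

*(c) If $c_0\le f\le c_1$ and $x\le x_0<a$, then $S(t|x,s)\ge C^{-1}e^{-K(t,s)}$, where*

$$C=\int\max\Big\{1,\frac{\varphi_{c_1}(y)}{\varphi_{c_1}(x_0)}\Big\}\,\nu_{c_0}(dy). \tag{7}$$

*If moreover $b>0$ and $x_1\le x_0$ are such that $F+c_0\ge b$ on $(\ell,x_1]$, $F+c_1\ge b$ on $(\ell,x_0]$, and $4D\kappa(c_1)<b^2$, then*

$$C\le\frac{e^{2\kappa(c_1)(x_0-x_1)/b}}{1-4D\kappa(c_1)/b^2}. \tag{8}$$

Equality holds in (6) for $f\equiv c_0$. The inequality is not pointwise in time. After a sudden drop of the drive, the survivors remain close to the threshold and fire faster than $\kappa(f(t))$ predicts. The theorem says that such excesses never outweigh the deficit accumulated earlier.

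Expression (5) is the quotient in (3) for the form function used in [1], so $\kappa\le\kappa_{\rm STH}$. Theorem 1 therefore remains true with this closed form in the exponent, whenever the drive is subthreshold. If such a drive is bounded and stays a fixed distance below threshold, we may take $c_1$ slightly above $\sup f$. Then (8) covers a start at the momentary potential minimum, and $C-1$ is exponentially small as $D\to0$.

The proof raises the drive one level at a time and bounds the cost of each increment by the static gain $d\kappa/dc$. Slicing by levels is the device behind rearrangement inequalities for supermodular functionals [10], and related extremal principles are known for queues with modulated input [11]. The symmetry between the forward and backward problems below is Siegmund's duality [12]. The main new ingredient is the decomposition in Lemma 2.

*Frozen drive.*—We take $\ell$ finite until the last step of the proof. Fix $c$, omit it as an index, and let primes denote derivatives in $x$. The minimizer in (3) satisfies

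$$D\varphi''+(F+c)\varphi'=-\kappa\varphi,\qquad\varphi'(\ell)=\varphi(a)=0,$$

with $\varphi>0$ on $[\ell,a)$ and $\varphi'(a)<0$. The eigenvalue is simple, so $\kappa$ and a suitably normalized $\varphi$ are smooth in $c$. Define

$$R(x)=\int_\ell^x m\varphi\,dy,\qquad \alpha=-\frac{\varphi'}{\varphi},\qquad r=\frac{R'}{R},\qquad w=R\varphi .$$

Integrating $(Dm\varphi')'=-\kappa m\varphi$ gives $-Dm\varphi'=\kappa R$. Together with the eigenvalue equation, this yields

$$
\begin{aligned}
r\alpha&=\kappa/D,\\
D\alpha'&=D\alpha^2-(F+c)\alpha+\kappa,\\
Dr'&=-Dr^2+(F+c)r-\kappa .
\end{aligned}\tag{9}
$$

Both $\alpha$ and $r$ are positive on $(\ell,a)$. At the ends, $\alpha(\ell)=r(a)=0$, while $r\sim(x-\ell)^{-1}$ and $\alpha\sim(a-x)^{-1}$.

**Lemma 1.** *Under (2), $\alpha'>0$ and $r'<0$ on $(\ell,a)$.*

*Proof.* Since $(m\varphi^2)'/(m\varphi^2)=(F+c)/D-2\alpha$, differentiation of the second line of (9) gives

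$$D\,(m\varphi^2\alpha')'=-F'\alpha\, m\varphi^2 .$$

By (2), the function $m\varphi^2\alpha'=m(\varphi'^2-\varphi\varphi'')$ is first nondecreasing and then nonincreasing. It equals $m\varphi^2\kappa/D>0$ at $\ell$ and $m\varphi'^2>0$ at $a$. Hence it is positive throughout. The claim for $r$ follows from $r\alpha=\kappa/D$. ∎

This is the only place where (2) is used.

First-order perturbation theory gives the gain

$$G(c)=\frac{d\kappa}{dc}=\frac{\int\alpha\, m\varphi^2\,dx}{\int m\varphi^2\,dx}>0 .$$

Differentiating $\kappa=Dr\alpha$ in $c$ splits it into two parts,

$$G=p+q,\qquad p=D\alpha\,\partial_c r,\qquad q=Dr\,\partial_c\alpha .$$

**Lemma 2.** *On $(\ell,a)$,*

$$r\alpha=p'+pr+q\alpha, \tag{10}$$

*and $p'$, $p$ and $q$ are all nonnegative. In particular, $r$ and $\alpha$ are nondecreasing in $c$.*

*Proof.* Differentiating the second line of (9) in $c$ gives $D(m\varphi^2\partial_c\alpha)'=(G-\alpha)m\varphi^2$, with $\partial_c\alpha(\ell)=0$. Since $m\varphi^2=rw$, the formula for $G$ yields

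$$qw=\int_\ell^x(G-\alpha)\,rw\,dy=\int_x^a(\alpha-G)\,rw\,dy .$$

Differentiate this in $x$, using $w'=(r-\alpha)w$ and $q=G-p$. The result is (10).

Near $\ell$ we have $w\sim m(\ell)\varphi(\ell)^2(x-\ell)$, so the first integral shows that $q\to G$ and $p\to0$. Near $a$ the second integral is $O((a-x)^2)$, whereas $w$ has a simple zero. Thus $q\to0$ and $p\to G$. Consequently

$$wp'=\frac{\kappa}{D}\,w-p\,m\varphi^2+qR\varphi'$$

tends to zero at both ends of the interval.

Put $z=pr-q\alpha$. The product $r\alpha$ is constant, so $r'/r=-\alpha'/\alpha$. Using also $q'=-p'$, we obtain from (10)

$$(wp')'=w\,\frac{\alpha'}{\alpha}\,z,\qquad z'=p'(r+\alpha)-\frac{\alpha'}{\alpha}\,(r\alpha-p').$$

Suppose that $p'<0$ somewhere, and let $I$ be a component of the set $\{p'<0\}$. The function $wp'$ is negative on $I$ and tends to zero at both ends of $I$. It therefore has an interior minimum, and $z=0$ there.

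By Lemma 1 and the second identity, $z$ is strictly decreasing on $I$. To the right of the minimum we thus have $z<0$, and the first identity shows that $wp'$ keeps decreasing. It cannot return to zero, which is a contradiction.

Hence $p$ increases from $0$ to $G$, and $q=G-p\ge0$. ∎

The next lemma identifies the frozen state as the most sensitive one in a whole class of profiles.

**Lemma 3.** *Let $P,\chi\in C^1[\ell,a]$ be nonnegative, with $P(\ell)=\chi(a)=0$, and suppose that on $(\ell,a)$*

$$0\le P'\le r_cP,\qquad 0\le-\chi'\le\alpha_c\chi . \tag{11}$$

*Then*

$$\int_\ell^aP'\,(-\chi')\,dx\ \le\ G(c)\int_\ell^aP'\chi\,dx. \tag{12}$$

*Proof.* At each point write $P'=y_1rP$ and $-\chi'=y_2\alpha\chi$, with $y_1,y_2\in[0,1]$. By Lemma 2,

$$y_1y_2\,r\alpha\le p'+y_1pr+y_2q\alpha .$$

Multiplication by $P\chi$ gives

$$P'(-\chi')\le p'P\chi+pP'\chi-qP\chi'=(pP\chi)'-G\,P\chi' .$$

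Now integrate. The function $p$ is bounded, $P\chi$ vanishes at both ends, and $-\int P\chi'=\int P'\chi$. ∎

*Time-dependent drive.*—We use two standard facts about (1). First, solutions driven by the same noise are ordered. Lowering the starting point, the drive or the wall can therefore only increase $S$. Second, by Girsanov's theorem, $S$ depends continuously on $f\in L^2[s,t]$.

Let $f$ be a step function on $[s,t]$, and start the process with law $\nu_{c_0}$. Fix $n>0$ and put $\psi=\tanh(n\varphi_{c_0})$. For $s\le u\le t$ define

$$P(x,u)=\operatorname{Prob}\{x(u)\le x,\ \tau>u\},\qquad \chi(x,u)=\mathbb E\big[\psi(x(t))\,\mathbf 1_{\tau>t}\,\big|\,x(u)=x\big].$$

In the second expression the process is started afresh at time $u$. The integrated Fokker–Planck equation and the backward equation read

$$
\begin{aligned}
\partial_uP&=DP''-(F+f)P', & P(\ell,u)&=P'(a,u)=0,\\
-\partial_u\chi&=D\chi''+(F+f)\chi', & \chi'(\ell,u)&=\chi(a,u)=0 .
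\end{aligned}\tag{13}
$$

These boundary conditions do not involve $f$, and the initial and terminal data satisfy them. On each step, the generators are regular Sturm–Liouville operators. Hence $P$ and $\chi$ are continuous in $u$ with values in $H^2\subset C^1[\ell,a]$, and they are smooth between the switching times.

**Lemma 4.** *If $c\ge c_0$ and $f\le c$, then $P(\cdot,u)$ and $\chi(\cdot,u)$ satisfy (11) for every $u\in[s,t]$.*

*Proof.* The function $P'$ is a density, and $\chi$ is nonincreasing in $x$ by the ordering of solutions. It remains to prove that

$$v=r_cP-P',\qquad \tilde v=\alpha_c\chi+\chi'$$

are nonnegative. The endpoint behavior of $r_c$ and $\alpha_c$ shows that both extend continuously to the closed space-time rectangle and vanish at $x=\ell$ and $x=a$.

By Lemma 2, $v(\cdot,s)=(r_c-r_{c_0})P\ge0$. Since $y\tanh'y\le\tanh y$ for $y\geq 0$, we have $-\psi'\le\alpha_{c_0}\psi\le\alpha_c\psi$. Thus $\tilde v(\cdot,t)\ge0$.

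Insert (13) and use the $x$-derivatives of the last two lines of (9). This gives

$$
\begin{aligned}
\partial_uv-Dv''+(F+f)v'-(2Dr_c'-F')\,v&=(c-f)(-r_c')\,P,\\
-\partial_u\tilde v-D\tilde v''-(F+f)\tilde v'-(F'-2D\alpha_c')\,\tilde v&=(c-f)\,\alpha_c'\,\chi .
\end{aligned}
$$

By Lemma 1, both right-hand sides are nonnegative. The coefficients $2Dr_c'-F'$ and $F'-2D\alpha_c'$ are bounded above by $\max|F'|$. The parabolic maximum principle, applied on each step, gives $v\ge0$ forward in time and $\tilde v\ge0$ backward in time. ∎

*Proof of Theorem 1.* Let $Z[f]=\mathbb E[\psi(x(t))\mathbf 1_{\tau>t}]$ for the initial law $\nu_{c_0}$. Consider step drives $c_0\le f_1\le f_2\le c$. Take $P$ for the drive $f_2$ and $\chi$ for the drive $f_1$, and put

$$Y(u)=\int_\ell^aP'(x,u)\,\chi(x,u)\,dx .$$

Then $Y(s)=Z[f_1]$ and $Y(t)=Z[f_2]$. Integration by parts in (13), followed by Lemmas 3 and 4, gives

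$$\frac{dY}{du}=(f_2-f_1)\int_\ell^aP'\chi'\,dx\ \ge\ -G(c)\,(f_2-f_1)\,Y .$$

Hence

$$Z[f_2]\ \ge\ Z[f_1]\,\exp\Big(-G(c)\int_s^t(f_2-f_1)\,du\Big). \tag{14}$$

For a step drive $f\ge c_0$, choose levels $c_0=h_0<\dots<h_N$ with $h_N\ge\max f$. Apply (14) with $c=h_j$ to each pair $\min(f,h_{j-1})\le\min(f,h_j)$, and multiply the inequalities. As the levels are refined,

$$\sum_jG(h_j)\big[\min(f,h_j)-\min(f,h_{j-1})\big]\ \longrightarrow\ \kappa(f)-\kappa(c_0)$$

uniformly in time. Since $Z[c_0]=e^{-\kappa(c_0)(t-s)}\int\psi\,d\nu_{c_0}$, we obtain

$$Z[f]\ge e^{-K(t,s)}\int\psi\,d\nu_{c_0}.$$

Letting $n\to\infty$, so that $\psi\uparrow1$ on $[\ell,a)$, proves (6) for step drives.

If also $f\le c_1$, Lemma 4 shows that $\chi(\cdot,s)$ is nonincreasing and $\chi(\cdot,s)/\varphi_{c_1}$ is nondecreasing. Letting $n\to\infty$ gives

$$S(t|y,s)\le S(t|x_0,s)\,\max\{1,\varphi_{c_1}(y)/\varphi_{c_1}(x_0)\}.$$

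Integrate against $\nu_{c_0}$ and use (6). This proves the first claim of (c) for step drives and $x=x_0$, and hence for all $x\le x_0$. Approximation in $L^2$ by step functions with the same bounds extends both results to bounded measurable drives.

To prove (8), recall that $\alpha_{c_1}(\ell)=0$. If $\alpha_{c_1}$ reached the value $2\kappa(c_1)/b$ in $(\ell,x_0]$, then (9) would give

$$D\alpha_{c_1}'\le \frac{4D\kappa(c_1)^2}{b^2}-\kappa(c_1)<0$$

at that point, contrary to Lemma 1. The integrand in (7) is therefore at most $\exp[2\kappa(c_1)(x_0-y)_+/b]$. The same argument gives $\alpha_{c_0}<2\kappa(c_0)/b$ on $(\ell,x_1]$, and so $r_{c_0}>b/2D$ there. It follows that $\nu_{c_0}\{y<x_1-d\}\le e^{-bd/2D}$ for $d\ge0$. Integration yields (8).

Now let $\ell\to-\infty$, keeping the drive bounded. For each $c$, the rates with a wall decrease to a limit. Normalize the eigenfunctions by $\varphi'(a)=-1$. By continuous dependence for ordinary differential equations, they converge in $C^1_{\rm loc}$ to a nonincreasing solution that is positive on $(-\infty,a)$.

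Lemma 1 bounds these eigenfunctions and their derivatives by $Me^{M|x|}$, with $M$ independent of $\ell$. On the other hand, $m_c$ decays faster than any exponential. The limit is thus a positive eigenfunction of finite energy, and so it is the minimizer of (3) on the half-line. Dominated convergence shows that $\nu_{c_0}$ converges in total variation and that $C$ and $K$ converge. Removing the wall only increases survival, so (6) and all of (c) pass to the limit.

For drives that are unbounded above, apply (6) to $\min(f,N)$ and let $N\to\infty$. This completes (a). Finally, the ordering of solutions shows that $S(t|\ell,s)$ is at least the survival probability for the initial law $\nu_{c_0}$ and the drive $\max(f,c_0)$. Apply (a) and let $c_0\to-\infty$ to obtain (b). ∎

*Residence times and spike counts.*—We now let the neuron fire repeatedly. At time $t_0=0$, and after each spike $t_1<t_2<\cdots$, it restarts at a point not exceeding $x_0$. The drive may depend on the earlier spike times and on any random input independent of $\xi$. This covers spike-triggered adaptation, and also a neuron in a network whose members have independent noises and interact through spikes.

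Let $N(t)$ count the spikes in $(0,t]$. As in the time-rescaling method [13], we measure each interval by its integrated rate.

**Theorem 2.** *Assume (2) and $c_0\le f\le c_1$, and let $C$ be given by (7). On an extended probability space there are independent variables $\eta_n\ge0$ such that*

$$\operatorname{Prob}\{\eta_n>\theta\}=C^{-1}e^{-\theta}\quad(\theta\ge0),\qquad K(t_n,t_{n-1})\ge\eta_n\quad\text{for all }n .$$

*Consequently, almost surely,*

$$\limsup_{t\to\infty}\frac{N(t)}{K(t,0)}\le C. \tag{15}$$

*For a deterministic drive, $\mathbb EN(t)\le CK(t,0)+C-1$.*

*Proof.* Condition on the independent input and on the history up to $t_{n-1}$. Until the next spike, the drive then agrees with a known function, namely the drive that would result if no further spike occurred. For this function $K(\cdot,t_{n-1})$ increases continuously to infinity. Theorem 1(c), applied at the time when it reaches $\theta$, shows that $K(t_n,t_{n-1})>\theta$ with conditional probability at least $e^{-\theta}/C$. Successive conditional quantile couplings produce the $\eta_n$.

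Thus $N(t)\le\Pi(K(t,0))$, where $\Pi$ is the renewal counting process with intervals $\eta_n$. These have mean $1/C$, so the law of large numbers gives (15). The process $\Pi$ consists of geometric batches of mean $C$ at the points of a unit Poisson process, together with an initial batch of mean $C-1$. This gives the last claim. ∎

If $\kappa(f(t))$ has a time average $\langle\kappa\rangle$, the long-run mean residence time is therefore at least $1/(C\langle\kappa\rangle)$. For reset at a wall we have $C=1$. In that case a deterministic drive can be coupled so that, for every $n$, the $n$th spike comes no earlier than the $n$th point of the Poisson process with rate $\kappa(f(t))$.

*Sharpness and resonant activation.*—In this part $\ell$ is finite. The identity $r\alpha=\kappa/D$ also gives a converse to Theorem 1, with an explicit error for each switch of the drive.

**Theorem 3.** *Assume (2). If $f$ takes the values $h_1,\dots,h_n$ on $n$ consecutive subintervals of $[s,t]$, then*

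$$0\ \le\ \ln S(t|\ell,s)+K(t,s)\ \le\ (a-\ell)\sum_{j=1}^n\sqrt{\kappa(h_j)/D}. \tag{16}$$

*Proof.* The left inequality is Theorem 1(b). For the right one, consider a single step with value $c$ and duration $T$. Let $\sigma(x)$ be the probability of surviving this step from $x$.

Lemma 4, with $c_0=c$ and $\psi\uparrow1$, gives $\sigma(x)\ge\sigma(\ell)\varphi(x)/\varphi(\ell)$. Choose the point $y$ at which $\alpha(y)=r(y)=\sqrt{\kappa/D}$. By Lemma 1, $\alpha\le\sqrt{\kappa/D}$ to the left of $y$, and $r\le\sqrt{\kappa/D}$ to its right. Therefore

$$e^{-\kappa T}=\int\sigma\,d\nu_c\ \ge\ \sigma(\ell)\,\frac{\varphi(y)}{\varphi(\ell)}\,\frac{R(y)}{R(a)}\ \ge\ \sigma(\ell)\,e^{-(a-\ell)\sqrt{\kappa/D}} .$$

Since $\sigma(\ell)=\max\sigma$, the Markov property allows us to multiply these estimates over the steps. ∎

For a periodic drive, define the decay rate $\Lambda=-\lim_{t\to\infty}t^{-1}\ln S(t|\ell,0)$. The limit exists by submultiplicativity over whole periods.

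**Corollary.** *Assume (2), let $\ell$ be finite, and start the process at $\ell$.*

*(a) Let $f$ be continuous and periodic, and let $\langle\kappa\rangle$ be the period average of $\kappa(f)$. The drive $f(\omega t)$ has $\Lambda(\omega)\le\langle\kappa\rangle$ for every $\omega>0$, and $\Lambda(\omega)\to\langle\kappa\rangle$ as $\omega\to0$.*

*(b) Let $f$ be a stationary random process, independent of $\xi$, with locally square integrable paths. Put $\langle\kappa\rangle=\mathbb E\,\kappa(f(0))$. Then*

$$\mathbb E\,\tau\ \ge\ 1/\langle\kappa\rangle. \tag{17}$$

*(c) Let $f$ be stationary symmetric telegraph noise, independent of $\xi$, with values $c_-<c_+$ and switching rate $\gamma$. Put $\beta=(a-\ell)\sqrt{\kappa(c_+)/D}$. Then, as $\beta\to0$,*

$$\inf_\gamma\mathbb E\,\tau=\frac{1+O(\sqrt\beta)}{\langle\kappa\rangle}. \tag{18}$$

*Proof.* The bound in (a) follows from Theorem 1(b). For the limit, choose a periodic step function between $f-\varepsilon$ and $f$, with $n$ steps per period. The ordering of solutions and (16) give $\Lambda(\omega)\ge\langle\kappa(f-\varepsilon)\rangle-O(n\omega)$. Let $\omega\to0$ and then $\varepsilon\to0$.

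For (b), condition on the drive and apply Theorem 1(b). Jensen's inequality gives $\operatorname{Prob}\{\tau>t\}\ge e^{-t\langle\kappa\rangle}$. Integration over $t$ proves (17).

For (c), put $B=e^\beta$ and $\kappa_\pm=\kappa(c_\pm)$. Let $n(t)$ be the number of steps begun by time $t$. By (16), the mean escape time for the initial value $c_\pm$ is at most

$$T_\pm=\mathbb E_\pm\int_0^\infty B^{n(t)}e^{-K(t,0)}\,dt .$$

Conditioning on the first switch gives $T_\pm=B(1+\gamma T_\mp)/(\gamma+\kappa_\pm)$. The associated geometric series converges if $B^2\gamma^2<(\gamma+\kappa_+)(\gamma+\kappa_-)$. In particular,

$$\mathbb E\,\tau\le\frac{T_++T_-}{2}\le\frac{B\,[(1+B)\gamma+\langle\kappa\rangle]}{2\gamma\langle\kappa\rangle-(B^2-1)\gamma^2}$$

whenever the denominator is positive. The choice $\gamma=\langle\kappa\rangle/\sqrt\beta$, together with (17), proves (18). ∎

If $F+c_+<0$ somewhere, a barrier is present at both values of the drive, and (3) shows that $\beta$ is exponentially small as $D\to0$. The inverse averaged rate, familiar from kinetic treatments [6], is thus an exact floor for resonant activation, and it is attained in this limit. The floor (17) holds at every temperature and for every correlation structure, including Gaussian modulation. The model of Doering and Gadoua [5] is the case of constant $F$.

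*Two bottlenecks.*—Condition (2) cannot simply be omitted. If there are two obstacles in series, the drive can carry the process over each one when that is easiest.

**Proposition.** *There is a smooth $F$ on $[0,6]$, together with two-valued periodic drives depending on $D$, for which $\Lambda/\langle\kappa\rangle\ge e^{0.3/D}$ for all sufficiently small $D$.*

*Proof.* Take $\ell=0$ and $a=6$. Let $F=-1$ on $[0,4]$, $F=10$ on $[4.01,4.99]$ and $F=-3$ on $[5,6]$, with smooth monotone interpolation. In each period, let $f=2$ for a time $1/D$ and then $f=0$ for a time $e^{3.5/D}$.

For $c=0$, use in (3) a test function that falls linearly from $1$ to $0$ on $[3.9,4]$ and is constant on either side. For $c=2$, use one that falls on $[5.9,6]$. These give

$$\kappa(0)=O(e^{-3.9/D}),\qquad\kappa(2)=O(e^{-0.9/D}).$$

The integral of $\kappa(f)$ over one period is therefore $O(e^{-0.4/D})$.

During the first phase, the drift is at least $1$ on $[0,4.9]$. Put $V(u)=\mathbb E[(4.9-x(u))_+^2\,\mathbf 1_{\tau>u}]$. Itô's formula gives $\dot V\le2D-0.4V$, because reflection at $0$ only decreases $V$. At the end of this phase, $V=O(D)$ for every starting point. With probability $1-O(D)$, the process has then either fired or lies in $[4.5,6)$.

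For $f=0$, the mean firing time from any point of $[4.5,6)$ is at most

$$\frac1D\int_{4.5}^6dy\int_0^ydx\ e^{[U(y)-U(x)]/D}\ \le\ \frac9D\,e^{3.1/D}.$$

By Markov's inequality, the process fires during the second phase with probability tending to one. For small $D$, the probability of surviving a whole period is thus below $e^{-1}$, uniformly in the starting point. Hence $\Lambda$ times the period is at least $1$, while $\langle\kappa\rangle$ times the period is $O(e^{-0.4/D})$. ∎

*Conclusions.*—For one-dimensional models with additive drive and a single bottleneck, the adiabatic survival probability is an exact lower bound under the starting conditions of Theorem 1. Slow driving, weak driving and weak noise are all unnecessary for this statement. It gives the closed-form LIF expression of [1] a rigorous meaning far outside the regime for which it was derived. It also limits the spike count of a neuron with bounded input and feedback, and it determines the depth of the resonant activation minimum for high barriers.

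The results concern cumulative firing probabilities and do not bound the firing time density pointwise. The proof depends on the ordering of trajectories on a line. Models with a second dynamical variable, such as the FitzHugh–Nagumo neuron, require a different argument.

---

[1] M. Schindler, P. Talkner, and P. Hänggi, Phys. Rev. Lett. **93**, 048102 (2004); arXiv:q-bio/0401015.

[2] M. Schindler, P. Talkner, and P. Hänggi, Physica A **351**, 40 (2005); arXiv:physics/0601045.

[3] P. Talkner, New J. Phys. **1**, 4 (1999); P. Talkner and J. Łuczka, Phys. Rev. E **69**, 046109 (2004).

[4] V. N. Smelyanskiy, M. I. Dykman, and B. Golding, Phys. Rev. Lett. **82**, 3193 (1999); J. Lehmann, P. Reimann, and P. Hänggi, Phys. Rev. Lett. **84**, 1639 (2000); N. Berglund and B. Gentz, Europhys. Lett. **70**, 1 (2005).

[5] C. R. Doering and J. C. Gadoua, Phys. Rev. Lett. **69**, 2318 (1992).

[6] M. Bier and R. D. Astumian, Phys. Rev. Lett. **71**, 1649 (1993); P. Pechukas and P. Hänggi, Phys. Rev. Lett. **73**, 2772 (1994); M. Boguñá, J. M. Porrà, J. Masoliver, and K. Lindenberg, Phys. Rev. E **57**, 3990 (1998).

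[7] S. Liu, Y. Lou, R. Peng, and M. Zhou, Proc. Amer. Math. Soc. **147**, 5291 (2019); arXiv:1903.11757.

[8] J. Allwright, arXiv:2210.11516.

[9] B. Kuznets-Speck and D. T. Limmer, arXiv:2009.04481.

[10] G. G. Lorentz, Amer. Math. Monthly **60**, 176 (1953).

[11] S. M. Ross, J. Appl. Probab. **15**, 602 (1978); T. Rolski, Adv. Appl. Probab. **13**, 603 (1981).

[12] D. Siegmund, Ann. Probab. **4**, 914 (1976).

[13] E. N. Brown, R. Barbieri, V. Ventura, R. E. Kass, and L. M. Frank, Neural Comput. **14**, 325 (2002).
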